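# The Sharp Noise Threshold for Single-Seed Rotation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large shape collections can be aligned by propagating rotations from one seed and repeatedly projecting the average of neighboring votes. This iteration is known to converge on a general graph when every edge error is at most of order $\gamma\sqrt{\pi_{\min}}\min\{\gamma,1/T\}$. Here $\gamma$ is the absolute spectral gap, $\pi_{\min}$ is the smallest stationary weight, and $T$ is the propagation time. We show that the worst-case threshold is $\sqrt\gamma/\log(1+\sqrt\gamma/\pi_{\min})$, up to absolute constants and in every dimension. Below this level, the iterates converge linearly to the unique global least-squares solution, the semidefinite relaxation is exact, and the largest node error is of minimax order. Above it, there are instances on which the iterates oscillate forever and the least-squares solution is not unique. On bounded-degree expanders with $n$ nodes, the guaranteed tolerance rises from $1/(\sqrt n\log n)$ to $1/\log n$.

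## 1 Introduction

Rotation synchronization assigns a rotation $R_i$ to each node of a graph, given noisy relative rotations $R_{ij}$ on its edges. The standard estimator minimizes

$$\mathcal L(R)=\sum_{\{i,j\}\in\mathcal E}\|R_jR_{ij}-R_i\|_F^2. \tag{1}$$

This problem is non-convex, and large pipelines approach it through inexpensive local updates. CanonAE (Anonymous, 2026) starts from one seed and lets each node adopt the projected average of the votes it receives. Its convergence theorem (Theorem 1, App. H) treats $\mathrm{SO}(3)$ with one candidate per node and equal weights. With $q_0=1-\gamma$, it gives convergence to a fixed configuration at rate $q\in(q_0,1)$ whenever all angular errors are at most

$$\frac{(q-q_0)\sqrt{\pi_{\min}}}{16\sqrt2}\min\Big\{\frac1T,\,1-q\Big\}. \tag{2}$$

Since $\pi_{\min}\le1/n$, this tolerance decays polynomially with the size of the collection, however well connected the graph is. The theorem also leaves open whether the limit minimizes Eq. (1).

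We therefore ask how much noise the same iteration can tolerate, and what it computes. The factor $\sqrt{\pi_{\min}}$ in Eq. (2) comes from deducing nodewise estimates from mean-square estimates. Our main idea is to estimate each node directly, along a random walk that runs backward through the iterations. Opposite traversals of an edge carry inverse errors, so noise accumulates to first order only while the walk is distinguishable from its time reversal. Entropy bounds the total of this effect.

The resulting condition is

$$\boxed{\ \varepsilon\le\frac{c\sqrt\gamma}{\log(1+\sqrt\gamma/\pi_{\min})}\ } \tag{3}$$

for arbitrary edge errors of size at most $\varepsilon$, with an absolute constant $c>0$. Under Eq. (3), the unmodified iteration converges to the global minimizer of Eq. (1). A matching construction shows that only the constant can be improved. Table 1 compares the guarantees.

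| Regular graph on $n$ nodes | Anonymous (2026): convergence | McRae & Boumal (2024): exact relaxation | This paper: both |
|---|---|---|---|
| Bounded degree, $\gamma\asymp1$ | $n^{-1/2}/\log n$ | $n^{-1/2}$ | $1/\log n$ |
| Square torus with odd side | $n^{-5/2}$ | $n^{-3/2}$ | $n^{-1/2}/\log n$ |
| Odd cycle | $n^{-9/2}$ | $n^{-5/2}$ | $n^{-1}$ |

Table 1: Order of the worst-case edge error allowed by general-graph guarantees in $\mathrm{SO}(3)$.

## 2 Related Works

**Projected power iterations.** Once every node has a candidate, the update is the generalized power method. Its convergence to a global optimum on complete graphs was studied by Boumal (2016), Zhong & Boumal (2018), and Ling (2022). Liu et al. (2020) bound its estimation error when the walk matrix is within $1/32$ of uniform averaging in operator norm. They ask whether convergence to the optimum extends to more general graphs or deterministic noise. Zhu et al. (2021) obtain convergence for incomplete measurements under deterministic conditions, which they verify for Erdős–Rényi graphs with Gaussian noise. The closest work is Anonymous (2026), which covers all connected non-bipartite graphs. We adapt its change of variables, its propagation bound, its identity for the mean of aligned differences, and its use of reciprocity to control the common rotation.

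**Global optimality.** We use the standard dual certificate (Bandeira et al., 2017; Eriksson et al., 2018). Let $\lambda_2(L)$ be the algebraic connectivity. Eriksson et al. certify a given stationary point when its residuals are $O(\lambda_2(L)/d_{\max})$, and give a sharp result for cycles. McRae & Boumal (2024, Corollary 2) prove exactness in dimension $m$ when the block error matrix has operator norm below $\lambda_2(L)/(2\sqrt{5mn})$. Table 1 specializes this condition to bounded edge errors. Ding et al. (2026) give a priori conditions for planar pose graphs, using a nodewise bound that also contains a factor $\sqrt n$.

**Random walks and harmonic maps.** Our pairing of forward and backward steps is inspired by Lyons & Zheng (1988). Bounding heat-kernel differences by entropy increments follows Benjamini et al. (2015). The resulting graph constant is a time-dependent relative of the $\ell_1$ length of electrical flows (Florescu et al., 2024; Gurel-Gurevich et al., 2026). Convex test functions and weighted energy estimates are classical for harmonic maps with small image (Hildebrandt et al., 1977; Kendall, 1990). The two-step energy in Step 3 of App. A is the one used for threshold dynamics by Goles & Olivos (1980). Apart from textbook facts, the only external result we invoke is a return-probability bound of Oliveira & Peres (2019).

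## 3 Single-Seed Synchronization under Bounded Noise

We first state a guarantee in terms of one graph constant (Sec. 3.2), and then determine the threshold in terms of $\gamma$ and $\pi_{\min}$ (Sec. 3.3). Complete proofs are in App. A–C.

### 3.1 Preliminaries

**Measurements and updates.** Let $\mathcal G$ be a simple, connected, non-bipartite graph on $\{1,\dots,n\}$, with edges $\mathcal E$, neighbor sets $\mathcal N_i$, and degrees $d_i$. Fix $m\ge2$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\mathcal P$ for nearest-point projection onto $\mathrm{SO}(m)$. The measurements $R_{ij}$ and the ground truth $R_i^{gt}$ lie in $\mathrm{SO}(m)$ and satisfy

$$R_{ji}=R_{ij}^\top,\qquad |R_{ij}-(R_j^{gt})^\top R_i^{gt}|\le\varepsilon\quad\text{on every edge}.$$

For $m=3$, an angular error $\alpha$ gives a Frobenius error of at most $\sqrt2\alpha$.

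Starting from $\mathcal V_0=\{1\}$ and any $R_1^{(0)}\in\mathrm{SO}(m)$, the iteration is

$$\mathcal V_{t+1}=\{i:\mathcal N_i\cap\mathcal V_t\ne\emptyset\},\qquad R_i^{(t+1)}=\mathcal P\Big(\sum_{j\in\mathcal N_i\cap\mathcal V_t}R_j^{(t)}R_{ij}\Big)\quad(i\in\mathcal V_{t+1}). \tag{4}$$

We denote by $T$ the first round in which $\mathcal V_t$ contains every node.

**Semidefinite relaxation.** The objective $\mathcal L$ is affine in the Gram matrix $(R_i^\top R_j)_{i,j}$. Its relaxation minimizes the same affine function over all positive semidefinite matrices with identity diagonal blocks.

**Random walk.** Let $(Z_s)$ be simple random walk on $\mathcal G$, with transition matrix $P$ and stationary law $\pi_i=d_i/(2|\mathcal E|)$. Let $q_0<1$ be the largest modulus of an eigenvalue of $P$ other than $1$. Put $\gamma=1-q_0$ and $\pi_{\min}=\min_i\pi_i$.

**Definition 1.** *Let $\tau\ge1$ be the least $t$ with $\max_i\sum_j|P^t_{ij}-\pi_j|\le1/4$. Set*

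$$\beta_s(i)=\sum_{j,k}\big|P^s_{ij}P_{jk}-P^{s+1}_{ik}P_{kj}\big|,\qquad \Lambda=\max_i\sum_{s\ge0}\beta_s(i),\qquad K=2+\Lambda+\sqrt\tau .$$

Here $\beta_s(i)$ is the $\ell_1$ distance between the laws of $(Z_s,Z_{s+1})$ and $(Z_{s+2},Z_{s+1})$ when $Z_0=i$. It compares the edge by which the walk enters a node with the edge by which it leaves.

### 3.2 Convergence to the Global Optimum

**Theorem 1 (Single-seed convergence and optimality).** *Suppose that*

$$\boxed{\ \delta:=K\varepsilon\le1/200,\ }$$

*and let $q=q_0+100\delta\gamma\le1-\gamma/2$. Then every projection in Eq. (4) is unique, and the following hold.*

*(a) The iterates converge to a fixed configuration $\overline R$, with*

$$\max_i|R_i^{(t)}-\overline R_i|\le\frac{108\,\delta}{\gamma\sqrt{\pi_{\min}}}\,q^{t-T}\qquad(t\ge T).$$

*(b) For $R=\overline R$ and for every $R=R^{(t)}$ with $t\ge T$,*

$$\min_{Q\in\mathrm{SO}(m)}\max_i|R_i-QR_i^{gt}|\le7K\varepsilon .$$

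*(c) Up to a common rotation, $\overline R$ is the only global minimizer of $\mathcal L$. Its Gram matrix is the only solution of the semidefinite relaxation.*

In particular, any prescribed rate $q'\in(q_0,1)$ is attained when $\varepsilon\le(q'-q_0)/(200\gamma K)$.

### 3.3 The Noise Threshold

Define

$$\Psi(\gamma,p)=\frac1{\sqrt\gamma}\log\Big(1+\frac{\sqrt\gamma}{p}\Big).$$

This function decreases in each argument.

**Theorem 2 (Sharp threshold).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Every graph as above satisfies $K\le C\,\Psi(\gamma,\pi_{\min})$.*

*(b) Let $m\ge2$, $\gamma_0,p_0\in(0,c]$, and $\Psi_0=\Psi(\gamma_0,p_0)$. There is an instance with $\gamma\ge\gamma_0$, $\pi_{\min}\ge p_0$, and $\varepsilon\le C/\Psi_0$ on which all updates are unique but the iterates do not converge, even modulo common rotations. On this instance, the minimizer of $\mathcal L$ is not unique modulo common rotations.*

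*(c) On the graph in (b), for every $\varepsilon>0$, every estimator has worst-case error at least $c\min\{1,\varepsilon\Psi_0\}$ in the metric of Theorem 1(b).*

Part (a) and Theorem 1 give Eq. (3). Thus, over the graphs with $\gamma\ge\gamma_0$ and $\pi_{\min}\ge p_0$, the convergence threshold has order $1/\Psi_0$. Below this threshold, the minimax node error has order $\varepsilon\Psi_0$, and the iteration attains it.

## 4 Conclusions and Future Work

Single-seed propagation and averaging solves the least-squares synchronization problem exactly throughout the range in Eq. (3), and this range is optimal up to a constant. The optimality is a worst-case statement over graphs with given bounds on $\gamma$ and $\pi_{\min}$. An individual graph may tolerate more noise. Determining the threshold of each graph, and analyzing propagation with several candidates per node, remain open.

## A Convergence Analysis

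We first show that every node stays near a common rotation at all times. This yields a limiting orbit whose residuals satisfy a weighted energy inequality. That inequality gives both contraction and global optimality.

### A.1 Two Lemmas

We will use the bound

$$\operatorname{tr}(NG)\ge(1-\|G-I\|_{\rm op})\operatorname{tr}N\qquad(N\succeq0). \tag{5}$$

**Lemma 1.** *Let $V$ be a random rotation with $|V-I|\le b\le1/4$. Then $W=\mathcal P(\mathbb EV)$ is unique, depends continuously on $\mathbb EV$, and satisfies $|W-I|\le b$. Moreover,*

$$\mathbb EV=(I-N)W,\qquad N=\tfrac12\mathbb E\,(V-W)(V-W)^\top,\qquad 0\preceq N\preceq I .$$

*Proof.* Since $\|\mathbb EV-I\|_{\rm op}<1$, the mean has positive determinant. Its unique nearest rotation is therefore the polar factor $W$ in $\mathbb EV=SW$ with $S\succ0$, and this factor is continuous. Expanding the product gives $N=I-S$.

The nearest-point property gives $|W-I|\le2b\le1/2$. By Eq. (5),

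$$\mathbb E|V-I|^2-|W-I|^2=2\operatorname{tr}(NW)\ge0,$$

so $|W-I|\le b$. □

**Lemma 2.** *We have $T\le2\Lambda$ and $\gamma\tau\ge3/4$.*

*Proof.* Let $e_i(j)$ and $o_i(j)$ be the least lengths of an even and an odd walk from $i$ to $j$. For adjacent $j,k$ we have $|e_i(j)-o_i(k)|\le1$. Integrating this function of $(j,k)$ against the two laws that define $\beta_s(i)$ gives

$$\mathbb E\,e_i(Z_{s+2})-\mathbb E\,e_i(Z_s)\le\beta_s(i)\qquad(Z_0=i).$$

Summing over even $s$ yields $\sum_j\pi_je_i(j)\le\Lambda$. Averaging $e_1(i)\le e_1(j)+e_i(j)$ over $j\sim\pi$ then gives $e_1(i)\le2\Lambda$. The set $\mathcal V_t$ consists of the endpoints of length-$t$ walks from node 1, and any walk can be lengthened by two. Hence $T\le\max_ie_1(i)\le2\Lambda$.

Every mean-zero $f$ satisfies $\|P^\tau f\|_\infty\le\|f\|_\infty/4$. Applying this to eigenfunctions gives $1-\gamma\tau\le q_0^\tau\le1/4$. □

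### A.2 Proof of Theorem 1

Set $r=7\delta\le0.035$. Definition 1 and Lemma 2 give

$$\varepsilon\le\delta/3,\qquad T\varepsilon\le2\delta,\qquad \varepsilon^2\le\tfrac43\delta^2\gamma. \tag{6}$$

**Step 1: Finite propagation.** With $Q_{\rm s}=R_1^{(0)}(R_1^{gt})^\top$, define

$$X_i^{(t)}=Q_{\rm s}^\top R_i^{(t)}(R_i^{gt})^\top,\qquad U_{ij}=R_j^{gt}R_{ij}(R_i^{gt})^\top .$$

Then $U_{ji}=U_{ij}^\top$ and $|U_{ij}-I|\le\varepsilon$. Since $\mathcal P$ is equivariant on both sides, $X^{(t)}$ follows Eq. (4) with measurements $U_{ij}$ and seed $I$. By Lemma 1 and induction, the updates through round $T$ are unique, and

$$|X_i^{(t)}-I|\le t\varepsilon\le2\delta\qquad(t\le T,\ i\in\mathcal V_t). \tag{7}$$

For later rounds, write

$$(AX)_i=\sum_jP_{ij}X_jU_{ij},\qquad \mathcal F(X)_i=\mathcal P\big((AX)_i\big),\qquad \mathcal B=\{X\in\mathrm{SO}(m)^n:\max_i|X_i-I|\le r\}.$$

The update $\mathcal F$ commutes with common left rotations and is continuous on $\mathcal B$. For families of matrices or scalars, put $\langle X,Y\rangle_\pi=\sum_i\pi_i\langle X_i,Y_i\rangle$, with norm $\|\cdot\|$. Let $d(X,Y)=\min_{Q\in\mathrm{SO}(m)}\|X-QY\|$. We write $\mathbb E_{ij}$ for the average over directed edges with the symmetric weights $\pi_iP_{ij}$. This symmetry and $U_{ji}=U_{ij}^\top$ make $A$ self-adjoint.

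**Step 2: Nodewise stability.** Let $X^0$ be a configuration with $\max_i|X_i^0-I|\le5\delta$, and let $X^t=\mathcal F^t(X^0)$. We claim that the iteration stays close to ordinary averaging for one mixing time:

$$\boxed{\ \max_i|X_i^t-(P^tX^0)_i|\le\tfrac54\delta\qquad(0\le t\le\tau).\ } \tag{8}$$

The case $t=0$ is trivial. Suppose that Eq. (8) holds before time $t$. The earlier iterates are then within $25\delta/4$ of $I$ at every node. By Lemma 1 and Eq. (6), $X^t$ is uniquely defined and $X^0,\dots,X^t\in\mathcal B$.

Fix a matrix $B$ with $|B|\le1/4$, put $G=I-B$, and define on rotations

$$g(W)=\langle G,I-W\rangle=\tfrac12|W-I|^2+\langle B,W-I\rangle .$$

Run the walk from $Z_0=i$. Set $\xi_s=X^{t-s}_{Z_s}$ for $0\le s\le t$, and for $s<t$ set

$$U_s=U_{Z_sZ_{s+1}},\qquad \Delta_s=\xi_{s+1}U_s-\xi_s .$$

Given $Z_s$, the rotation $\xi_s$ is the projected mean of $\xi_{s+1}U_s$. Let $N$ be the corresponding matrix from Lemma 1. Since $\|\xi_sG^\top-I\|_{\rm op}\le r+1/4\le1/2$, Eq. (5) gives

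$$\mathbb E[g(\xi_{s+1}U_s)\mid Z_s]-g(\xi_s)=\operatorname{tr}(N\xi_sG^\top)\ge\tfrac14\mathbb E\big[|\Delta_s|^2\mid Z_s\big]. \tag{9}$$

The measurement errors enter through $\psi(W,U)=g(WU)-g(W)=\langle G,W(I-U)\rangle$. For rotations with $|W-I|\le r$ and $|U-I|\le\varepsilon$,

$$|\psi(W,U)|\le|G-W|\,\varepsilon+\operatorname{tr}(I-U)\le\big(\tfrac14+r+\tfrac\varepsilon2\big)\varepsilon\le\tfrac\varepsilon2 .$$

Define the forward and backward contributions

$$a_s=\psi(\xi_{s+1},U_s),\qquad b_s=\psi(\xi_s,U_s^\top).$$

They cancel in two ways. Across one edge,

$$|a_s+b_s|=|\langle G,\Delta_s(U_s^\top-I)\rangle|\le\tfrac54\varepsilon|\Delta_s| .$$

Across one node, $a_s$ and $b_{s+1}$ are values of the same function $(j,k)\mapsto\psi(X_k^{t-s-1},U_{jk})$, at $(Z_s,Z_{s+1})$ and $(Z_{s+2},Z_{s+1})$ respectively. Hence

$$|\mathbb Ea_s-\mathbb Eb_{s+1}|\le\tfrac\varepsilon2\beta_s(i).$$

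Insert both estimates into the identity

$$2\sum_{s=0}^{t-1}a_s=\sum_{s=0}^{t-1}(a_s+b_s)+\sum_{s=0}^{t-2}(a_s-b_{s+1})+a_{t-1}-b_0 .$$

Summing Eq. (9) over $s$, we obtain

$$\begin{aligned}g(\xi_0)-\mathbb Eg(\xi_t)&\le\sum_{s<t}\mathbb E\big[a_s-\tfrac14|\Delta_s|^2\big]\\&\le\sum_{s<t}\mathbb E\big[\tfrac58\varepsilon|\Delta_s|-\tfrac14|\Delta_s|^2\big]+\tfrac\varepsilon4(\Lambda+2)\\&\le\tfrac12\varepsilon^2\tau+\tfrac\varepsilon4(\Lambda+2)\le\tfrac\delta4 .\end{aligned}$$

The last inequality uses $2\varepsilon\sqrt\tau\le1$. The left side is at least $\langle B,X_i^t-(P^tX^0)_i\rangle-\frac12(5\delta)^2$. Maximizing over $B$ gives

$$|X_i^t-(P^tX^0)_i|\le\delta+50\delta^2\le\tfrac54\delta,$$

which proves Eq. (8).

Any two rows of $P^\tau$ differ by at most $1/2$ in $\ell_1$. Therefore

$$|X_i^\tau-X_1^\tau|\le2\cdot\tfrac54\delta+\tfrac12\cdot5\delta=5\delta .$$

After left multiplication by $(X_1^\tau)^\top$, the argument can be restarted. We begin at round $T$, using Eq. (7). It follows that all updates are unique, and that for each $t\ge T$ there is a rotation $Q_t$ with

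$$Q_t^\top X^{(t)}\in\mathcal B,\qquad Q_t^\top X^{(t+1)}\in\mathcal B. \tag{10}$$

This proves (b) for the iterates.

**Step 3: A limiting orbit and its residuals.** The configuration $\mathcal F(X)$ is the unique maximizer of $\langle AX,\cdot\rangle_\pi$ on $\mathrm{SO}(m)^n$. Since $A$ is self-adjoint, the bounded sequence $\langle AX^{(t)},X^{(t+1)}\rangle_\pi$ is nondecreasing and so converges.

Take a subsequential limit $(Y,Y')\in\mathcal B^2$ of the pairs in Eq. (10). Continuity gives $Y'=\mathcal F(Y)$ and

$$\langle AY',\mathcal F(Y')\rangle_\pi=\langle AY,Y'\rangle_\pi=\langle AY',Y\rangle_\pi .$$

Thus $\mathcal F(Y')=Y$. Using Lemma 1, write

$$(AY')_i=(I-N_i)Y_i,\qquad (AY)_i=(I-N_i')Y_i',\qquad \nu_i=\operatorname{tr}N_i,\qquad \nu_i'=\operatorname{tr}N_i' .$$

We claim that all $w,w'\in\mathbb R^n$ satisfy

$$\boxed{\ \sum_i\pi_i(\nu_iw_i^2+\nu_i'w_i'^2)\le450\,\delta^2\,\mathbb E_{ij}(w_j-w_i')^2+1.1\,\varepsilon^2(\|w\|^2+\|w'\|^2).\ } \tag{11}$$

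Consider the bipartite double cover of $\mathcal G$. It has two copies of each node, and each edge is lifted, with its measurement, to two edges joining opposite copies. Place $(Y,N,w)$ on one side and $(Y',N',w')$ on the other, and drop the primes. For a uniformly random directed edge $(u,v)$ of the cover, set

$$\rho_{uv}=Y_vU_{uv}-Y_u,\qquad \sigma_{uv}=-\operatorname{tr}\rho_{uv}=\tfrac12\big(|Y_vU_{uv}-I|^2-|Y_u-I|^2\big).$$

The last expression and the identity $\rho_{vu}=-\rho_{uv}U_{uv}^\top$ give

$$|\sigma_{uv}|\le(r+\tfrac\varepsilon2)|\rho_{uv}|,\qquad |\rho_{vu}|=|\rho_{uv}|,\qquad |\sigma_{uv}+\sigma_{vu}|\le\varepsilon|\rho_{uv}| .$$

By Lemma 1 and Eq. (5),

$$\mathbb E[\sigma_{uv}\mid u]=\operatorname{tr}(N_uY_u)\ge\tfrac{1-r}2\,\mathbb E\big[|\rho_{uv}|^2\mid u\big].$$

The left side of Eq. (11) equals $h^2:=\mathbb E|\rho_{uv}|^2w_u^2$. Edge reversal and Cauchy–Schwarz now give

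$$\begin{aligned}(1-r)h^2&\le2\,\mathbb E\,\sigma_{uv}w_u^2=\mathbb E(\sigma_{uv}+\sigma_{vu})w_u^2+\mathbb E\,\sigma_{uv}(w_u^2-w_v^2)\\&\le\varepsilon h\,(\mathbb Ew_u^2)^{1/2}+(2r+\varepsilon)\,h\,\big(\mathbb E(w_u-w_v)^2\big)^{1/2}.\end{aligned}$$

If $h>0$, divide by $(1-r)h$ and square. The bounds $(2r+\varepsilon)/(1-r)\le15\delta$ and $(1-r)^{-2}\le1.1$ yield Eq. (11).

**Step 4: Contraction.** We show that

$$d(\mathcal F(X),Y')\le q\,d(X,Y)\qquad(X\in\mathcal B). \tag{12}$$

The distance $d(X,Y)$ is attained at $Q=\mathcal P(\sum_i\pi_iX_iY_i^\top)$, and Lemma 1 gives $|Q-I|\le2r$. Replace $X$ by $Q^\top X$. Then $|X_i-I|\le3r$, and $\sum_i\pi_iX_iY_i^\top$ is symmetric.

Put $X^+=\mathcal F(X)$, $D=X-Y$, and $D^+=X^+-Y'$. We may assume $D\neq0$. We have $|D_i|\le4r$ and, by Lemma 1, $|D_i^+|\le4r+\varepsilon\le29\delta$. We will use the elementary inequality

$$\sqrt{y^2+z^2(1-y^2)}\le y+z(1-y)\qquad(y,z\in[0,1]). \tag{13}$$

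*The averaging.* The matrix $\sum_i\pi_iD_iY_i^\top$ is symmetric, and $D_iY_i^\top+Y_iD_i^\top=-D_iD_i^\top$. Hence

$$\sum_i\pi_iD_i=\sum_i\pi_iD_i(I-Y_i^\top)-\tfrac12\sum_i\pi_iD_iD_i^\top .$$

This mean has norm at most $3r\|D\|=21\delta\|D\|$. Decomposing $D$ into its mean and a mean-zero part, and applying Eq. (13), gives

$$\|PD\|\le\alpha_0\|D\|,\qquad \alpha_0=q_0+21\delta\gamma .$$

Let $\alpha=\|AD\|/\|D\|$. Choose $F$ with $\|F\|=\|D\|$ and $\langle AD,F\rangle_\pi=\alpha\|D\|^2$. Then

$$\mathbb E_{ij}|D_jU_{ij}-F_i|^2=(2-2\alpha)\|D\|^2,\qquad \mathbb E_{ij}|D_j-F_i|^2\ge(2-2\alpha_0)\|D\|^2 .$$

The triangle inequality gives $\sqrt{2-2\alpha}\ge\sqrt{2-2\alpha_0}-\varepsilon$. By Eq. (6),

$$\alpha\le\alpha_0+\varepsilon\sqrt{2\gamma}\le\alpha_1:=q_0+23\delta\gamma .$$

Since a mean minimizes squared deviation,

$$\Theta:=\mathbb E_{ij}|D_jU_{ij}-D_i^+|^2\ge\|D\|^2-\|AD\|^2\ge(1-\alpha_1^2)\|D\|^2. \tag{14}$$

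*The projection.* Write $(AX)_i=(I-N_i^+)X_i^+$, so that $(AD)_i-D_i^+=N_i'Y_i'-N_i^+X_i^+$. For symmetric $N$, orthogonality gives

$$2\langle NX_i^+,D_i^+\rangle=\langle ND_i^+,D_i^+\rangle=-2\langle NY_i',D_i^+\rangle .$$

Expanding $\|D\|^2=\mathbb E_{ij}|D_jU_{ij}|^2$ around $D_i^+$ therefore yields the exact identity

$$\|D\|^2-\|D^+\|^2=\Theta-\sum_i\pi_i\langle(N_i^++N_i')D_i^+,D_i^+\rangle. \tag{15}$$

The formula for $N$ in Lemma 1 implies

$$\operatorname{tr}N_i^+\le2\nu_i'+\sum_jP_{ij}|D_jU_{ij}-D_i^+|^2 .$$

Apply Eq. (11) with $w_i=|D_i|$ and $w_i'=|D_i^+|$, for which $\mathbb E_{ij}(w_j-w_i')^2\le\Theta$. With Eq. (6), the sum in Eq. (15) is at most

$$3\sum_i\pi_i\nu_i'|D_i^+|^2+(29\delta)^2\Theta\le2200\,\delta^2\Theta+4.4\,\delta^2\gamma\,(\|D\|^2+\|D^+\|^2).$$

Let $x=\|D^+\|/\|D\|$. Since $2200\delta^2<1$, Eqs. (14) and (15) give

$$x^2\le\alpha_1^2+2200\,\delta^2(1-\alpha_1^2)+4.4\,\delta^2\gamma\,(1+x^2).$$

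In particular, $x^2\le2$. Also $1-\alpha_1^2\ge1-\alpha_1\ge0.88\gamma$. Thus $x^2\le\alpha_1^2+(48\delta)^2(1-\alpha_1^2)$, and Eq. (13) gives $x\le\alpha_1+48\delta\gamma\le q$. This proves Eq. (12).

Taking $X=Y'$ in Eq. (12) shows that $Y'=QY$ for some rotation $Q$. Applying $\mathcal F$ gives $Q^2=I$. Since $|Q-I|\le2r$, we must have $Q=I$. Hence $Y'=Y$ is a fixed point, and Eqs. (7), (10), and (12) give

$$d(X^{(t)},Y)\le9\delta\,q^{t-T}\qquad(t\ge T). \tag{16}$$

**Step 5: Convergence without alignment.** Let $X\in\mathcal B$, and define $X^+$ and $N_i^+$ as before. Let $Q=I+H$ attain $e=d(X^+,X)$, and put $\overline N=\sum_i\pi_iN_i^+$. Lemma 1 gives $|H|\le2r+\varepsilon$ and $|\overline N|\le2(r+\varepsilon)^2$.

The matrix

$$\mathbb E_{ij}X_jU_{ij}X_i^\top=\sum_i\pi_i(I-N_i^+)X_i^+X_i^\top$$

is symmetric by edge reversal, and it lies within $e$ of $(I-\overline N)Q$. Using $H+H^\top=-HH^\top$, we obtain

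$$2e\ge|(I-\overline N)Q-Q^\top(I-\overline N)|=|2H+HH^\top-\overline NH+H^\top\overline N|\ge|H| .$$

It follows that $\|X^+-X\|\le e+|H|\le3e\le6\,d(X,Y)$, where the last step uses Eq. (12).

By Eq. (10) and equivariance, this bound applies to every $X^{(t)}$ with $t\ge T$. Eq. (16) then gives

$$\|X^{(t+1)}-X^{(t)}\|\le54\,\delta\,q^{t-T}.$$

The iterates therefore converge, and by Eq. (16) their limit is a common rotation of $Y$. Summing the tail with $1-q\ge\gamma/2$, and using $\max_i|F_i|\le\|F\|/\sqrt{\pi_{\min}}$, proves (a). Since $Y\in\mathcal B$, part (b) also holds for the limit.

**Step 6: Global optimality.** For a family of matrices $F_i\in\mathbb R^{k\times m}$, define

$$\mathcal J(F)=\mathbb E_{ij}|F_jU_{ij}-F_i|^2,\qquad \mathcal S(F)=\tfrac12\mathcal J(F)-\sum_i\pi_i\langle F_iY_i^\top N_iY_i,F_i\rangle .$$

In the variables of Step 1, the feasible points of the relaxation are the Gram matrices of families with $F_i^\top F_i=I$, and the objective is $|\mathcal E|\,\mathcal J(F)$. For such families,

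$$\mathcal S(F)=\tfrac12\mathcal J(F)-\sum_i\pi_i\nu_i=\tfrac12\big(\mathcal J(F)-\mathcal J(Y)\big).$$

The form $\mathcal S$ belongs to the self-adjoint operator $F\mapsto\big(F_i-(AF)_i-F_iY_i^\top N_iY_i\big)_i$. This operator annihilates $MY$ for every constant $k\times m$ matrix $M$. The mean of $Y$ is invertible, so we can choose $M$ such that $D=F-MY$ has mean zero. Then $\mathcal S(F)=\mathcal S(D)$. The spectral gap and Eq. (6) give

$$\mathcal J(D)\ge(\sqrt{2\gamma}-\varepsilon)^2\|D\|^2\ge\gamma\|D\|^2 .$$

Eq. (11) with $w_i=w_i'=|D_i|$ now yields

$$\mathcal S(D)\ge\big(\tfrac12-225\delta^2\big)\mathcal J(D)-1.1\,\varepsilon^2\|D\|^2\ge\tfrac\gamma4\|D\|^2 .$$

Thus $\mathcal J(F)\ge\mathcal J(Y)$. Equality forces $F=MY$ with $M^\top M=I$, so the optimal Gram matrix is unique. If the $F_i$ are rotations, so is $M$. This proves (c). □

## B Bounding the Graph Constant

We prove Theorem 2(a). In App. B and C, the absolute constants $c,C>0$ may change from line to line.

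**Step 1: Return probabilities.** Oliveira & Peres (2019, Theorem 2 of the arXiv version) prove the following. On a finite connected simple graph with at least two nodes, the lazy walk $\widehat P=(I+P)/2$ satisfies

$$\widehat P^t_{xx}-\pi_x\le\frac{10\,d_x}{d_{\min}\sqrt{t+1}}$$

for every node $x$ and every integer $t\ge0$.

Let $(\lambda_k,\phi_k)$ be a $\pi$-orthonormal eigensystem of $P$, with $\lambda_1=1$. The double cover of $\mathcal G$ is connected and has smallest stationary weight $\pi_{\min}/2$. Its lazy walk has eigenvalues $(1\pm\lambda_k)/2$, with orthonormal eigenfunctions $(\phi_k,\pm\phi_k)$. Since $|\lambda_k|\le(1+|\lambda_k|)/2$, the cited bound on the cover gives

$$\sum_{k\ge2}|\lambda_k|^t\phi_k(i)^2\le\frac{20}{\pi_{\min}\sqrt{t+1}}. \tag{17}$$

Put $y=\sqrt\gamma/\pi_{\min}$ and $\kappa=\log(2+y)$. Average Eq. (17) over $i\sim\pi$ at $t=\lfloor1/(2\gamma)\rfloor$. The left side is then at least $q_0^t\ge1/2$, so $y\ge1/60$. Consequently $\kappa\le C\log(1+y)$, and it suffices to prove $K\le C\kappa/\sqrt\gamma$.

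Fix $i$. For $t\ge1$ and $u=\gamma t$, Eq. (17) gives

$$\chi_t:=\sum_j\frac{(P^t_{ij}-\pi_j)^2}{\pi_j}=\sum_{k\ge2}\lambda_k^{2t}\phi_k(i)^2\le\frac{20\,e^{\kappa-u}}{\sqrt u}. \tag{18}$$

The $\ell_1$ distance to $\pi$ is at most $\sqrt{\chi_t}$. Hence $\tau\le(\kappa+7)/\gamma$, and $2+\sqrt\tau\le C\kappa/\sqrt\gamma$.

**Step 2: Entropy.** Let $H_t=\sum_jP^t_{ij}\log(P^t_{ij}/\pi_j)$. Jensen's inequality gives $0\le H_t\le\log(1+\chi_t)$. By reversibility, the relative entropy of the two laws that define $\beta_s(i)$ is

$$\sum_{j,k}P^s_{ij}P_{jk}\log\frac{P^s_{ij}/\pi_j}{P^{s+1}_{ik}/\pi_k}=H_s-H_{s+1}.$$

Pinsker's inequality gives $\beta_s(i)^2\le2(H_s-H_{s+1})$. By Cauchy–Schwarz,

$$\sum_{s=t}^{2t-1}\beta_s(i)\le\sqrt{2tH_t}.$$

Sum over $t=1,2,4,\dots$, and use Eq. (18) and $\beta_0(i)\le2$:

$$\sqrt\gamma\,\Lambda\le2+\sum_{u\in\{\gamma,2\gamma,4\gamma,\dots\}}\sqrt{2u\log\big(1+20e^{\kappa-u}/\sqrt u\big)} .$$

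For $u\le2\kappa$, each term is at most $C\sqrt{u(\kappa+\log_+(1/u))}$, and these terms sum to at most $C\kappa$. For $u>2\kappa$, the bound $\log(1+z)\le z$ shows that each term is at most $Cu^{1/4}e^{-u/4}$, and these terms sum to at most $C$. Therefore $\Lambda\le C\kappa/\sqrt\gamma$. □

## C Failure above the Threshold

We prove Theorem 2(b) and (c). The graph is a chain of layers that narrow exponentially toward both ends. Small errors accumulate along the chain and produce a half-turn where the ends meet.

**Step 1: The graph.** Fix a real $L\ge1$ and an integer $\ell\ge2$. For $-\ell\le j\le\ell$, let $\omega_j=e^{(\ell-|j|)/L}$, and take a layer $\mathcal C_j$ of $n_j=\lceil3\omega_j\rceil$ nodes. Join any two distinct nodes that lie in the same layer or in consecutive layers. Place the seed in $\mathcal C_0$.

Add two pairs of extra nodes, $\mathcal D_-$ and $\mathcal D_+$, with all four edges between the pairs. Attach both nodes of $\mathcal D_-$ to one node of $\mathcal C_{-\ell}$, and both nodes of $\mathcal D_+$ to one node of $\mathcal C_\ell$.

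Degrees in $\mathcal C_j$ are at most $C\omega_j$. The total degree is thus at most $C\sum_{s=0}^\ell e^{2s/L}\le CL(e^{3\ell/L}-1)$. For an absolute constant $c_1>0$,

$$\pi_{\min}\ge\frac{c_1}{L(e^{3\ell/L}-1)}. \tag{19}$$

**Step 2: Its spectral gap.** For a real function $f$, let $\bar f_j$ be its average on $\mathcal C_j$, and put $E_\pm(f)=\sum_{\{a,b\}\in\mathcal E}(f_a\pm f_b)^2$.

The edges inside $\mathcal C_j$ contribute $n_j\sum_{a\in\mathcal C_j}(f_a-\bar f_j)^2$ to $E_-(f)$. The edges between $\mathcal C_{j-1}$ and $\mathcal C_j$ contribute at least $n_{j-1}n_j(\bar f_j-\bar f_{j-1})^2$. For $j>0$,

$$\omega_j|\bar f_j-\bar f_0|\le\sum_{s=1}^je^{-(j-s)/L}\,\omega_s|\bar f_s-\bar f_{s-1}|,$$

and the case $j<0$ is symmetric. The convolution kernel has sum at most $2L$. Young's inequality therefore gives $\sum_j\omega_j^2(\bar f_j-\bar f_0)^2\le CL^2E_-(f)$. An extra node $a$ attached to $b$ satisfies $(f_a-\bar f_0)^2\le2(f_a-f_b)^2+2(f_b-\bar f_0)^2$. Together these estimates give

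$$\sum_ad_a(f_a-\bar f_0)^2\le CL^2E_-(f).$$

For the negative end of the spectrum, the edges inside $\mathcal C_j$ contribute at least $(n_j-2)\sum_{a\in\mathcal C_j}f_a^2$ to $E_+(f)$, and $n_j-2\ge n_j/3$. An extra node $a$ attached to $b$ satisfies $f_a^2\le2(f_a+f_b)^2+2f_b^2$. Thus $\sum_ad_af_a^2\le CE_+(f)$.

By the variational characterization of eigenvalues, these two inequalities give

$$\gamma\ge c_2/L^2 \tag{20}$$

for an absolute constant $c_2>0$. Now choose

$$L=\sqrt{c_2/\gamma_0},\qquad \ell=\Big\lfloor\frac L3\log\Big(1+\frac{c_1}{p_0L}\Big)\Big\rfloor .$$

For $\gamma_0\le c_2$ we have $L\ge1$. The expression inside the floor increases with $L$, so $\ell\ge2$ once $p_0$ is below an absolute constant. Eqs. (19) and (20) give $\pi_{\min}\ge p_0$ and $\gamma\ge\gamma_0$. Since $\log(1+az)\ge\min\{1,a\}\log(1+z)$ for $a,z>0$, we also have

$$\ell\ge c\,\Psi_0 .$$

**Step 3: Oscillation.** Let $J^s$ denote the rotation through $s$ half-turns in the first coordinate plane, and let $J=J^1$. For $|s|\le1$ we have $2|s|\le|J^s-I|\le5|s|$.

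Take the ground truth $J^{j/(2\ell)}$ on $\mathcal C_j$ and $J^{\pm1/2}$ on $\mathcal D_\pm$. Let the measurement be $J$ on the four edges between $\mathcal D_-$ and $\mathcal D_+$, and $I$ on all other edges. Every edge error is at most $5/(2\ell)\le C/\Psi_0$.

By equivariance, we may take the seed rotation to be $I$. All layers have candidates in round $\ell$, and the four extra nodes first receive candidates in round $\ell+1$. In that round every node holds $I$.

If $a\ne b$ are nonnegative, the matrix $aI+bJ$ has positive determinant. Its unique projection is whichever of $I$ and $J$ has the larger coefficient. Suppose that all layer nodes hold $I$ and all extra nodes hold the same $W\in\{I,J\}$.

- Each layer node receives at least five votes for $I$ and at most two other votes, so it keeps $I$.
- Each extra node receives two votes for $WJ$ and one vote for $I$, so it changes to $WJ$.

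The rotation of an extra node relative to the seed therefore alternates between $I$ and $J$ forever.

**Step 4: Non-uniqueness.** Suppose that this instance has only one minimizer of $\mathcal L$ with $R_1=I$. Conjugation by $\mathrm O(2)\times\mathrm O(m-2)$ preserves the measurements and this normalization. Each $R_i$ then commutes with this group, so its upper $2\times2$ block is $\pm I_2$.

The graph contains two edge-disjoint cycles that each pass through all layers and use exactly one edge with measurement $J$. On each cycle, some edge has a sign mismatch and contributes at least $8$ to $\mathcal L$. The minimum would thus be at least $16$.

On the other hand, assign $I$ to the layers and the planar rotations through angles $\pm\theta$ to $\mathcal D_\pm$, where $\cos\theta=1/4$. This configuration has cost $16(1-\cos\theta)+32\cos^2\theta=14$, a contradiction. Part (b) follows.

**Step 5: Estimation error.** Let all measurements be $I$, and put $s=\min\{\varepsilon/5,1/(2\ell)\}$. Consider the two ground truths given by $J^{sj}$ and by $J^{-sj}$ on $\mathcal C_j$, with each extra node copying the layer to which it is attached. Both explain these measurements with edge errors at most $\varepsilon$.

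Their relative rotations between $\mathcal C_0$ and $\mathcal C_\ell$ differ by $|J^{2s\ell}-I|\ge4s\ell$. An estimate with node error $\eta$ determines this relative rotation to within $2\eta$. For at least one of the two ground truths, therefore,

$$\eta\ge s\ell\ge c\min\{1,\varepsilon\Psi_0\}.$$

This proves (c). □
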